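# Degenerate Integrated Volatility Functionals: Sharp Detection with Kernel Spot Volatility Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem for kernel estimators of an integrated volatility functional degenerates when the gradient of the test function vanishes along the volatility path. This happens for the $L^2$ distances that measure departures from constant volatility, constant correlation, or a prescribed beta. The separation rate known for semimartingale alternatives is about $n^{-1/3}$, the rate for Hölder regularity $1/2$. We show that the minimax rate is $n^{-2/5}$ when the tested process has no leverage or conditionally Gaussian leverage. It is attained by oversmoothing. We also find the exact minimax power and a kernel that achieves it. The optimal kernel has unbounded support, and its constant is given by an elliptic integral. The two-sided exponential kernel comes within $0.2\%$ of the optimal separation radius.

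## 1 Introduction

This paper deals with functionals $V(g)=\int_0^1g(c_s)ds$, where $c$ is the spot covariance of a $d$-dimensional Itô semimartingale $X$ observed at the times $i/n$. Jacod and Rosenbaum (2013, 2015) estimated $V(g)$ by plugging in rolling-window estimates of $c$, and Li, Liu and Xiu (2019) removed the resulting biases with a jackknife. Figueroa-López, Pang and Wu (2024) replaced the window by a general kernel. For a bandwidth $b\asymp n^{-1/2}$, they obtained
$$\sqrt n\,\big(V(g)^n-V(g)\big)\xrightarrow{st}A^1+A^2+A^3+Z.$$
The three biases come from the edges, the sampling error and the volatility of volatility. They depend on the kernel. The mixed Gaussian term $Z$, whose variance is $2\int_0^1\operatorname{tr}[(\nabla g(c_s)c_s)^2]ds$, does not.

If $g=\varphi^2$ and $\varphi(c)\equiv0$, then $Z=0$. We ask how small $V(\varphi^2)$ can be while remaining distinguishable from zero, and which kernel and bandwidth are then best.

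Dette and von Lieres und Wilkau (2003) detect $L^2$ deviations of order $n^{-1/4}$. The closest work to ours is Reiß, Todorov and Tauchen (2015), who test for a constant beta. They prove that $n^{-2s/(4s+1)}$ is the minimax rate over Hölder balls of order $s$. For semimartingales they take $s\approx1/2$, which gives the rate $n^{-1/3}$ and a bandwidth near $n^{-2/3}$. Bull (2017) works directly with semimartingale alternatives and obtains the sup-norm rate $n^{-1/4}$, up to logarithms. Brutsche and Riepl (2026) obtain exact constants over Hölder classes with a multiscale test of constant volatility.

Hölder regularity misses a constraint that semimartingales obey. Write $\beta=\varphi(c)$ and $d\beta_t=a_tdt+dM_t$. By Itô's formula,
$$\langle M\rangle_1=\beta_1^2-\beta_0^2-2\int_0^1\beta_ta_t\,dt-2\int_0^1\beta_t\,dM_t.\tag{1.1}$$
Figueroa-López, Pang and Wu use this formula, for general $g$, to simplify $A^3$. Near a degenerate point it suggests more: if the drift is bounded in $L^2$, then $\beta$ can stay of size $\varepsilon$ only if its quadratic variation is $O(\varepsilon)$. The smoothing bias should then be $O(b\varepsilon)$ rather than $O(b)$. Balancing this bias, the signal $\varepsilon^2$ and the noise $1/(n\sqrt b)$ gives $b\asymp\varepsilon\asymp n^{-2/5}$.

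We prove that this rate is correct and determine the constant. Quadratic statistics, auxiliary maximum tests and second-moment lower bounds are standard in white noise testing; see Ermakov (1990) and Ingster and Suslina (2003). The main new step is a pathwise bound on the smoothing bias that involves only the drift. It uses spectral factorization and completion of a square, as in linear-quadratic control (Willems, 1971).

Section 2 gives the assumptions and results, and Section 3 compares kernels. The proofs are in the appendices.

**Notation.**

- $|\cdot|$ is the Euclidean norm, $x^*$ is the transpose, and $\|\cdot\|$ is the $L^2$ norm.
- $\hat K(\omega)=\int e^{-i\omega t}K(t)dt$ and $K_b=K(\cdot/b)/b$.
- $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$.
- $\Delta_iX=X_{i/n}-X_{(i-1)/n}$ and $\varepsilon=n^{-2/5}$.

## 2 The Setting, Test, and Main Results

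On a filtered probability space, let
$$X_t=X_0+\int_0^t\mu_sds+\int_0^tc_s^{1/2}dW_s+J_t,\qquad c_t=c_0+\int_0^t\tilde\mu_sds+\int_0^t\tilde\sigma_sdB_s.$$
Here $B$ is a Brownian motion of fixed dimension greater than $d$, and $W$ consists of its first $d$ coordinates. The process $J$ is the sum of its jumps, and its jump measure has compensator $F_t(dx)dt$. Fix $A>0$, $\eta\in(0,1]$, $r\in(0,1)$, and a compact set $\mathcal K$ of positive definite matrices.

**Assumption 1.** For all $s,t\le1$, we have $c_t\in\mathcal K$ and
$$|\mu_t|+|\tilde\sigma_t|+\int(|x|^r\wedge1)F_t(dx)\le A,\qquad\int_0^1|\tilde\mu_u|^2du\le A^2,$$
$$\mathbb E\big(|\mu_t-\mu_s|^2+|\tilde\sigma_t-\tilde\sigma_s|^2\big)\le A|t-s|^\eta.$$

Let $\varphi$ be a compactly supported $C^3$ function on the symmetric matrices that stabilizes the variance:
$$2\operatorname{tr}\big[(\nabla\varphi(x)x)^2\big]=1,\qquad x\in\mathcal K.\tag{2.1}$$
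After a smooth cutoff, examples are $(2d)^{-1/2}\log\det x$ and Fisher's transform of a correlation.

Put $\beta=\varphi(c)$, with drift $a$ and martingale part $M$. For a fixed $\iota\in\{0,1\}$, our target is
$$D:=V(\varphi^2)-\iota V(\varphi)^2.$$
When $\iota=1$, the hypothesis $D=0$ says that $\beta$ equals an unknown constant. This covers constant volatility and constant correlation. When $\iota=0$, it says that $\beta\equiv0$. This covers a market beta equal to a given $q$, through the correlation of $X^1$ and $X^2-qX^1$.

The next condition is used only under the alternative. It refers to an event $\Omega_L$, which allows for localization.

**Assumption 2.** There is a $\sigma$-field $\mathcal G$ such that $W$ is a Brownian motion for $(\mathcal F_t\vee\mathcal G)$. There is also a process
$$\beta^G_t=\beta^0_t+\int_0^t\psi(t,s)dW_s,$$
where $\beta^0$ and $\psi$ are $\mathcal G$-measurable random elements of $L^2$. On $\Omega_L$, we have $\beta=\beta^G$ a.e. and $\int_0^1a_t^2dt\le L^2$.

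**Remark 2.1.** The case $\psi=0$ covers semimartingales $\beta$ driven by noise independent of $W$. A nonzero $\psi$ allows, for instance, Gaussian log-volatility correlated with $W$. The other components of $c$ may have arbitrary leverage. Feedback from past squared returns into $\beta$ is excluded, and we make no claim about it. The sup-norm results of Bull (2017) need no such restriction.

Our test does not change when the kernel is multiplied by a constant, so we do not require $\int K=1$.

**Assumption 3.** The kernel $K$ belongs to $L^1\cap L^2$, and:

a. The function $w(x):=\int K(t)K(t+x)dt$ is nonzero and Lipschitz, and $w,w'$ decay exponentially.

b. There are $\lambda>0$ and an absolutely continuous $\gamma$ on $[0,\infty)$, with $\gamma,\gamma'\in L^1$, such that, extending $\gamma$ by zero,
$$|\hat K(\omega)|^2=\lambda+|\hat\gamma(\omega)|^2-2\operatorname{Re}\big(i\omega\hat\gamma(\omega)\big).\tag{2.2}$$

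Section 3 verifies this for the exponential kernels.

Fix $\theta>0$ and $\varpi$ with $\max\{0.45,\,1/(4-2r)\}<\varpi<1/2$. Set
$$k=\lfloor n^{0.45}\rfloor,\quad h=k/n,\quad N=\lfloor n/k\rfloor,\quad v_n=n^{-\varpi},\quad\delta=n^{-0.21},\quad b=\theta\varepsilon.$$
On each block $I_j=((j-1)h,jh]$, $j\le N$, we first compute
$$\hat c_j=\frac1h\sum_{i/n\in I_j}\Delta_iX\,\Delta_iX^*\mathbf 1_{\{|\Delta_iX|\le v_n\}},\qquad Y_j=\varphi(\hat c_j)-\frac{\mathfrak h(\hat c_j)}{2k}.$$
Here $\mathfrak h(x)=\sum\partial^2_{pq,uv}\varphi(x)(x^{pu}x^{qv}+x^{pv}x^{qu})$ is the Jacod–Rosenbaum correction. With $\tilde Y_j=Y_j-\iota N^{-1}\sum_lY_l$, define
$$U_n=h^2\sum_{j\ne l}w_b\big((j-l)h\big)\tilde Y_j\tilde Y_l,\qquad\varsigma_n=\frac{\sqrt2\,\|w\|}{n\sqrt b}=\frac{\sqrt2\,\|w\|}{\sqrt\theta}\,\varepsilon^2.$$
Thus $U_n$ is the integral over $\mathbb R$ of the squared kernel estimator $h\sum_jK_b(jh-t)\tilde Y_j$, with the diagonal terms deleted.

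The test rejects, written $\mathcal T_n=1$, when
$$U_n>z_\alpha\varsigma_n\quad\text{or}\quad\max_j|\tilde Y_j|>\delta.$$
The second condition catches isolated large excursions. For any test $\mathcal T$, let
$$\mathcal R_n(\mathcal T;\rho,L)=\sup\mathbb P\big(\{\mathcal T=0,\ D\ge\rho^2n^{-4/5}\}\cap\Omega_L\big),$$
where the supremum is over all models and events $\Omega_L$ that satisfy Assumptions 1 and 2.

**Theorem 2.1.** *Let Assumption 3 hold.*

*a) Along any sequence of models satisfying Assumption 1 with $D=0$ a.s., we have $U_n/\varsigma_n\Rightarrow\mathcal N(0,1)$ and $\mathbb P(\mathcal T_n=1)\to\alpha$.*

*b) For all $\rho,L>0$,*
$$\limsup_n\mathcal R_n(\mathcal T_n;\rho,L)\le\Phi\Big(z_\alpha-\frac{\sqrt\theta\,(\lambda\rho^2-\theta^2L^2)}{\sqrt2\,\|w\|}\Big).\tag{2.3}$$
*For $\theta=\sqrt{\lambda/5}\,\rho/L$, the right side equals*
$$\Phi\Big(z_\alpha-\sqrt{\mathcal J(K)\rho^5/(2L)}\Big),\qquad\mathcal J(K):=\frac{16\lambda^{5/2}}{25\sqrt5\,\|w\|^2}.$$

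**Remark 2.2.** The bound (2.3) tends to zero as $\rho\to\infty$ for every fixed $\theta$. The rate $n^{-2/5}$ therefore requires no knowledge of $L$. The bound also does not depend on the size of $\tilde\sigma$.

To describe the best kernel, write
$$\mathbf K(m)=\int_0^{\pi/2}(1-m\sin^2t)^{-1/2}dt,\qquad\mathbf E(m)=\int_0^{\pi/2}(1-m\sin^2t)^{1/2}dt.$$
The function $\mathbf K-2\mathbf E$ increases from $-\pi/2$ to $\infty$ on $[0,1)$. Let $m\approx0.8261$ be its zero, and put
$$\lambda_*=\frac{2m-1}{\sqrt{m(1-m)}},\qquad f(\omega)=\frac{\sqrt{(\omega^2-\lambda_*)^2+4}-(\omega^2-\lambda_*)}2.$$

**Proposition 2.1.** *There is a kernel $K_*$ with $|\hat K_*|^2=f$ that satisfies Assumption 3 with $\lambda=\lambda_*$. It vanishes on $(-\infty,0)$. On $[0,\infty)$ it is smooth and decays exponentially with all its derivatives, and $K_*(0)=1$. With $K_*'$ its derivative on $(0,\infty)$,*
$$\|w\|^2=\tfrac45\lambda_*\|K_*\|^2,\qquad\|K_*'\|^2=\tfrac15\lambda_*\|K_*\|^2,\tag{2.4}$$
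$$\mathcal J(K_*)=\mathcal J_*:=\frac{12\pi}{\mathbf K(m)}\Big(\frac{2m-1}5\Big)^{3/2}\approx0.765.$$

No test can do better than this kernel.

**Theorem 2.2.** *Suppose that $\varphi(c_*)=0$ at an interior point $c_*$ of $\mathcal K$, and that $A>2L|c_*\nabla\varphi(c_*)c_*|$. Let $\mathbb P_0$ be the law of $X=c_*^{1/2}W$. Every sequence of tests $\mathcal T_n'$ with $\limsup_n\mathbb P_0(\mathcal T_n'=1)\le\alpha$ satisfies*
$$\liminf_n\mathcal R_n(\mathcal T_n';\rho,L)\ge\Phi\Big(z_\alpha-\sqrt{\mathcal J_*\rho^5/(2L)}\Big).\tag{2.5}$$
*The bound already holds over models with $\mu=J=0$, $c$ independent of $W$, and $\Omega_L=\Omega$.*

When $\iota=1$, the condition $\varphi(c_*)=0$ can be arranged by subtracting a constant before the cutoff. The three results together give the following.

**Corollary 2.1.** *Under the conditions of Theorem 2.2, the minimax separation rate for $\sqrt D$ is $n^{-2/5}$. The limiting minimax type II error is the right side of (2.5). It is attained with the kernel $K_*$ and $\theta=\sqrt{\lambda_*/5}\,\rho/L$.*

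**Remark 2.3.** For deterministic periodic signals with $\|\beta'\|\le L$ in white noise, the theorem of Ermakov (1990) gives the same formula with $6\pi/5^{3/2}\approx1.686$ in place of $\mathcal J_*$. Allowing a martingale part halves the regularity of the paths, yet enlarges the separation radius by only about $17\%$.

## 3 Comparison of Kernels

The two-sided exponential kernel is optimal for spot estimation (Figueroa-López and Li, 2020). We now evaluate Theorem 2.1 for this kernel and its one-sided version.

For $p>0$ and $\hat\gamma=p/(1+i\omega)$, identity (2.2) holds with
$$\lambda=2p,\qquad|\hat K|^2=\frac{p^2+2p}{1+\omega^2},\qquad\|w\|^2=\frac{(p^2+2p)^2}4.$$
For $\hat\gamma=(q+ip\omega)/(1+i\omega)^2$ and $q=p(p+6)/4$, it holds with
$$\lambda=2p,\qquad|\hat K|^2=\frac{q^2+2p}{(1+\omega^2)^2},\qquad\|w\|^2=\frac{5(q^2+2p)^2}{32}.$$

The last column below is $(\mathcal J_*/\mathcal J(K))^{1/5}$. It bounds the separation radius of each kernel relative to the minimax radius.

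| Kernel, up to a factor | $p$ | $\mathcal J(K)$ | Relative radius |
|---|---|---|---|
| $e^{-x}\mathbf 1_{\{x\ge0\}}$ | $2/3$ | 0.744 | 1.006 |
| $e^{-\lvert x\rvert}$ | $1/4$ | 0.760 | 1.001 |
| $K_*$ | – | 0.765 | 1 |

## Appendix A Proof of Main Results

We work along an arbitrary sequence of models satisfying Assumption 1, so all estimates are uniform over the class. Constants $C$ may vary between lines. Itô's formula gives $\int_0^1a_t^2dt+\langle M\rangle_1\le C$.

### A.1 Preliminary Result

Let $s_j=jh$. Write $\mathbb E_j$ and $\|\cdot\|_{q,j}$ for the expectation and the $L^q$ norm conditional on $\mathcal F_{s_{j-1}}$. Put $x_j=c_{s_{j-1}}$, $\bar\beta_j=h^{-1}\int_{I_j}\beta_tdt$, and
$$e_j^0=\frac1h\sum_{i/n\in I_j}x_j^{1/2}\big(\Delta_iW\Delta_iW^*-I/n\big)x_j^{1/2},\qquad\xi_j^0=\sqrt k\,\nabla\varphi(x_j)\cdot e_j^0.$$
Then $\mathbb E_j\xi_j^0=0$ and $\|\xi_j^0\|_{q,j}\le C_q$. By (2.1), $\mathbb E_j(\xi_j^0)^2=1$. The following lemma is proved in Appendix B.1.

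**Lemma A.1.** *Define $R_j=\mathbb E_j(Y_j-\bar\beta_j)$ and $\xi_j=\sqrt k\,(Y_j-\bar\beta_j-R_j)$. Then $h\sum_j\mathbb ER_j^2=o(1/n)$ and, for every $q\ge2$,*
$$\|\xi_j-\xi_j^0\|_{q,j}\le C_qn^{-1/8},\qquad\|Y_j-\bar\beta_j\|_{q,j}\le C_qk^{-1/2}.$$

### A.2 Proof of Theorem 2.1

Equip $\mathbb R^N$ with the inner product $\langle x,x'\rangle=h\sum x_jx'_j$ and the norm $|\cdot|_h$. Let $\Pi$ subtract $\iota$ times the mean, and set $\mathsf W_{jl}=h\,w_b((j-l)h)\mathbf 1_{\{j\ne l\}}$. Then $U_n=\langle\Pi Y,\mathsf W\Pi Y\rangle$. Since $h/b\to0$ and $b\to0$,
$$\sum_l|\mathsf W_{jl}|\le C,\qquad\sum_l\mathsf W_{jl}^2\le Ch/b,\qquad b\sum_{j,l}\mathsf W_{jl}^2\to\|w\|^2.\tag{A.1}$$
By the Schur test, $\mathsf W$ and its lower triangular part $\mathsf W_-$ have bounded operator norms.

Put $\zeta=k^{-1/2}\xi$ and $\zeta^0=k^{-1/2}\xi^0$. Orthogonality of martingale differences, (A.1) and Lemma A.1 give
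$$|\mathsf W\zeta|_h=O_P(n^{-0.3}),\qquad|\mathsf W(\zeta-\zeta^0)|_h=O_P(n^{-0.425}),\qquad|R|_h=o_P(n^{-1/2}).$$
Both the mean of $\zeta$ and $\langle\mathsf W\mathbf 1,\zeta\rangle$ are $O_P(n^{-1/2})$. Jensen's inequality gives $|\Pi\bar\beta|_h^2\le D$.

Now expand $U_n$ using $Y=\bar\beta+\zeta+R$. The terms containing $R$ are $o_P(n^{-1/2})(\sqrt D+n^{-0.3})$. Replacing $\Pi\zeta$ by $\zeta$ in the pure noise term costs $O_P(1/n)$. Replacing it by $\zeta^0$ in the cross term costs $o_P(\varepsilon)\sqrt D$. Hence
$$U_n=\langle\zeta,\mathsf W\zeta\rangle+2\langle\mathsf W\Pi\bar\beta,\zeta^0\rangle+\langle\Pi\bar\beta,\mathsf W\Pi\bar\beta\rangle+o_P(1)(D+\varepsilon^2).\tag{A.2}$$

#### A.2.1 The leading term

We show that
$$Z_n:=\langle\zeta,\mathsf W\zeta\rangle/\varsigma_n\Rightarrow\mathcal N(0,1).\tag{A.3}$$
With $\nu=\mathsf W_-\xi$, the variable $Z_n=\sqrt{2b}\,\|w\|^{-1}\sum_j\xi_j\nu_j$ is a sum of martingale differences. Burkholder's inequality gives $\mathbb E\nu_j^4\le C(h/b)^2$, so
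$$b^2\sum_j\mathbb E\,\xi_j^4\nu_j^4\le Ch\to0.$$
Since $\mathbb E_j\xi_j^2=1+O(n^{-1/8})$, the martingale central limit theorem applies once we show $b\sum_j\nu_j^2\to\|w\|^2/2$ in probability.

Let $\mathsf A=\mathsf W_-^*\mathsf W_-$, so that $\sum_j\nu_j^2=\sum_{l,l'}\mathsf A_{ll'}\xi_l\xi_{l'}$. By (A.1),
$$b\operatorname{tr}\mathsf A\to\|w\|^2/2,\qquad\mathsf A_{ll}\le Ch/b,\qquad\sum_{l,l'}\mathsf A_{ll'}^2\le C/b.$$
The martingale sums $b\sum_l\mathsf A_{ll}(\xi_l^2-\mathbb E_l\xi_l^2)$ and $b\sum_{l<l'}\mathsf A_{ll'}\xi_l\xi_{l'}$ therefore have variances $O(h)$ and $O(b)$. This proves (A.3).

#### A.2.2 The cross term

We show that, on $\Omega_L$,
$$\langle\mathsf W\Pi\bar\beta,\zeta^0\rangle=O_P(n^{-1/2})\sqrt D.\tag{A.4}$$
Let $\bar\beta^G$ be the vector of block means of $\beta^G$. Put $P=\mathsf W\Pi\bar\beta^G$ and $\mathcal V=\mathbb E(|\Pi\bar\beta^G|_h^2\mid\mathcal G)$. By stochastic Fubini, $P_j=p_j+\int_0^1q_j\,dW$ with $\mathcal G$-measurable $p_j,q_j$.

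Split $P_j=P_j^-+P_j^0+P_j^+$, where $P_j^0$ and $P_j^+$ are the integrals over $I_j$ and $(s_j,1]$. The variable $\xi_j^0$ is even in the increments of $W$ on $I_j$, while $P_j^0$ is odd. So the variables $\xi_j^0(P_j^-+P_j^0)$ are martingale differences in the enlarged filtration. Also,
$$\sum_j\xi_j^0P_j^+=\int_0^1\sum_{j:\,s_j<t}\xi_j^0q_j(t)\,dW_t.$$
Orthogonality, Gaussian moment bounds and the Itô isometry give
$$\mathbb E\big(\langle P,\zeta^0\rangle^2\mid\mathcal G\big)\le\frac{Ch^2}k\sum_j\mathbb E(P_j^2\mid\mathcal G)\le\frac{C\mathcal V}n.$$

It remains to compare $\mathcal V$ with the realized norm. Every Gaussian vector $G$, centered or not, satisfies
$$\mathbb Ee^{-t|G|^2}\le(1+2t\,\mathbb E|G|^2)^{-1/2},\qquad t>0.$$
To see this, diagonalize the covariance and use $e^{-x}\le(1+2x)^{-1/2}$ in each factor of the Laplace transform. Conditionally on $\mathcal G$, Markov's inequality then gives $\mathbb P(|\Pi\bar\beta^G|_h^2<x\mathcal V)\le e\sqrt x$ for $x>0$. Thus $\mathcal V\le O_P(1)D$ on $\Omega_L$, and (A.4) follows.

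#### A.2.3 The bias term

Let $\tilde\beta=\beta-\iota\beta_0$ and $\Omega_n=\{\sup_{t\le1}|\tilde\beta_t|\le4\delta\}$. We show that, on $\Omega_n$,
$$\langle\Pi\bar\beta,\mathsf W\Pi\bar\beta\rangle\ge\lambda D-b^2\int_0^1a_t^2dt-o_P(1)(D+\varepsilon^2).\tag{A.5}$$

Put $T=Nh$, $\kappa=\iota T^{-1}\int_0^T\tilde\beta_tdt$, and $y=(\tilde\beta-\kappa)\mathbf 1_{[0,T]}$. The block means of $y$ are the entries of $\Pi\bar\beta$. On $\Omega_n$, we have $|\kappa|\le4\delta$ and $\|y\|^2\le D\le\|y\|^2+Ch\delta^2$, where $h\delta^2=o(\varepsilon^2)$.

The left side of (A.5) is obtained from
$$Q:=\iint w_b(t-s)y_sy_t\,ds\,dt$$
by replacing $w_b(t-s)$ with $\mathsf W_{jl}/h$ on $I_j\times I_l$. By Assumption 3a and the Schur test, this changes $Q$ by at most $C(h/b)\|y\|^2$.

Let $z=\gamma_b*y$. It is absolutely continuous, with $z_0=0$ and $\dot z\in L^2$. Parseval's identity and (2.2) give
$$Q=\lambda\|y\|^2+\|z\|^2-2b\int_0^Ty_t\dot z_t\,dt.$$
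Write $z=z^1-\kappa z^2$, where $z^1=\gamma_b*(\tilde\beta\mathbf 1_{[0,T]})$ and $z^2=\gamma_b*\mathbf 1_{[0,T]}$. Both are adapted, because $\gamma$ vanishes on the negative half-line. Integrating by parts,
$$Q=\lambda\|y\|^2+\Big(\|z\|^2+2b\int_0^Tz_ta_t\,dt\Big)+2b\Big(\int_0^Tz^1dM-\kappa\int_0^Tz^2dM-y_Tz_T\Big).\tag{A.6}$$
The first bracket is at least $-b^2\int_0^1a_t^2dt$.

For the second bracket, put $\Lambda=(\langle M\rangle_T^{1/2}+1/n)\log n$. If $H$ is predictable and $|H|\le C$, then
$$\mathbb P\Big(\Big|\int_0^TH\,dM\Big|>\Lambda\Big)\to0.$$
Indeed, split the range of $\langle M\rangle_T^{1/2}+1/n$ into $O(\log n)$ dyadic intervals. On each, the exponential martingale inequality gives the bound $2e^{-(\log n)^2/C}$.

Apply this to $H=1$, $z^2$, $\tilde\beta/\delta$ and $z^1/\delta$, truncating the last two at constants that are not reached on $\Omega_n$. On $\Omega_n$, outside an event of vanishing probability, the second bracket in (A.6) is then at most $C(\delta^2+\delta\Lambda)$ in absolute value. On the same event, as in (1.1),
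$$\langle M\rangle_T=y_T^2-y_0^2-2\int_0^Ty_ta_t\,dt-2\int_0^T\tilde\beta\,dM+2\kappa M_T\le C\big(\delta^2+\sqrt D+\delta\Lambda\big).$$
Solving this quadratic inequality gives $\langle M\rangle_T^{1/2}\le C(D^{1/4}+\delta\log n)$. Therefore
$$b(\delta^2+\delta\Lambda)\le Cn^{-0.01}(\log n)\,\varepsilon^{3/2}D^{1/4}+Cn^{-0.02}(\log n)^2\varepsilon^2.$$
Since $\varepsilon^{3/2}D^{1/4}\le D+\varepsilon^2$, this proves (A.5).

#### A.2.4 Conclusion

By (A.2), (A.4) and (A.5), on $\Omega_n\cap\Omega_L$ we have
$$U_n\ge\varsigma_nZ_n+\lambda D-b^2\int_0^1a_t^2dt-o_P(1)(D+\varepsilon^2).\tag{A.7}$$

The oscillation of $\beta$ over a block, or over $[T,1]$, has $L^q$ norm at most $C_q\sqrt h$. Both $\sqrt h$ and $k^{-1/2}$ are smaller than $\delta$ by a power of $n$. By Lemma A.1 and a union bound, with probability tending to one, all these oscillations and all the $|Y_j-\bar\beta_j|$ are at most $\delta/4$. Call this event $\Omega_n'$.

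If $D=0$, then $\Pi\bar\beta=0$, so $\max_j|\tilde Y_j|\le\delta/2$ on $\Omega_n'$. Part a) now follows from (A.2) and (A.3).

For b), note that $\{\mathcal T_n=0\}\cap\Omega_n'\subset\Omega_n$. By (A.7), on $\{\mathcal T_n=0,\ D\ge\rho^2\varepsilon^2\}\cap\Omega_L$ and outside an event of vanishing probability,
$$Z_n\le z_\alpha-(\lambda\rho^2-\theta^2L^2)\varepsilon^2/\varsigma_n+o_P(1).$$
Together with (A.3), this gives (2.3). The last assertion follows by substitution. ∎

### A.3 Proof of Theorem 2.2

Fix $\rho'>\rho$ and $0<L'<L''<L$. Use the kernel $K_*$, and set
$$\theta=\sqrt{\lambda_*/5}\,\rho'/L',\qquad u=\sqrt{\mathcal J_*\rho'^5/(2L')}.$$

#### A.3.1 The least favorable models

Let $B'$ be a two-sided Brownian motion independent of $W$, with its past included in $\mathcal F_0$. Define
$$G_t=\sigma_n\int_{-\infty}^tK_*\Big(\frac{t-s}b\Big)dB'_s,\qquad\sigma_n^2=\frac{\rho'^2\varepsilon^2}{b\|K_*\|^2}=O(\varepsilon).$$
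This stationary Gaussian process has covariance $C_n(t)=\rho'^2\varepsilon^2w(t/b)/\|K_*\|^2$. Moreover,
$$dG_t=\tilde a_tdt+\sigma_ndB'_t,\qquad\tilde a_t=\frac{\sigma_n}b\int_{-\infty}^tK_*'\Big(\frac{t-s}b\Big)dB'_s,$$
and $\mathbb E\tilde a_t^2=L'^2$ by (2.4).

The covariances of $\tilde a$ and $G/\varepsilon$ are bounded by $Ce^{-|t|/(Cb)}$. Computing variances shows that, in probability,
$$\int_0^1\tilde a_t^2dt\to L'^2,\qquad\varepsilon^{-2}\int_0^1G_t^2dt\to\rho'^2,\qquad\varepsilon^{-1}\int_0^1G_tdt\to0.\tag{A.8}$$
The law of the continuous process $G_{b\,\cdot}/\varepsilon$ does not depend on $n$. Fernique's theorem and a union bound over $O(1/b)$ unit intervals then show that
$$E_n=\Big\{\int_0^1\tilde a_t^2dt<L''^2,\ \sup_{0\le t\le1}|G_t|\le\varepsilon\log n\Big\}$$
has probability tending to one.

Let $S$ solve $S'=2S\nabla\varphi(S)S$ with $S(0)=c_*$. Choose $x_0>0$ so that $S\in\mathcal K$ and $L|S'|<A$ on $[-x_0,x_0]$. By (2.1), $\varphi(S(x))=x$ and
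$$c_*^{-1/2}S(x)c_*^{-1/2}=I+xH_*+O(x^2),\qquad\tfrac12\operatorname{tr}H_*^2=1.\tag{A.9}$$

Take a smooth $\chi$ with $\chi(x)=x$ near zero, $|\chi|\le x_0$, $|\chi'|\le1$, and bounded $\chi''$. Obtain $G^\flat$ from $G$ by switching off the drift when $\int_0^t\tilde a_s^2ds$ reaches $L''^2$. Let $\mathbb P_n$ be the model
$$c=S(\chi(G^\flat)),\qquad X=\int_0^\cdot c_s^{1/2}dW_s.$$
For large $n$, Itô's formula gives $\|a\|\le L''+O(\varepsilon)\le L$ and $\|\tilde\mu\|\le A$. Also, $|\tilde\sigma|\le C\sigma_n$ and $\mathbb E|\tilde\sigma_t-\tilde\sigma_s|^2\le C\sigma_n^2|t-s|$. So Assumptions 1 and 2 hold, with $\mathcal G=\sigma(B')$, $\psi=0$ and $\Omega_L=\Omega$.

For large $n$, we have $\beta=G$ on $E_n$ and $E_n\subset\Omega_n$. By (A.7) and (A.8), under $\mathbb P_n$,
$$\mathbb P_n(D\ge\rho^2\varepsilon^2)\to1,\qquad U_n/\varsigma_n\ge Z_n+u-o_P(1).\tag{A.10}$$

#### A.3.2 The likelihood ratio

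Let $\mathbb Q_n$ be the law of the observations under $\mathbb P_n(\cdot\mid E_n)$, and let $\ell_n$ be its density with respect to their law under $\mathbb P_0$.

Given $B'$, the vectors $\sqrt n\,c_*^{-1/2}\Delta_iX$ are independent and $\mathcal N(0,I+H_i)$. On $E_n$, (A.9) gives $H_i=\bar G_iH_*+O(\varepsilon^2\log^2n)$, where $\bar G_i=n\int_{(i-1)/n}^{i/n}G_tdt$. If $p_H$ is the $\mathcal N(0,I+H)$ density, then for small $H,H'$,
$$\int p_Hp_{H'}/p_0=\det(I-HH')^{-1/2}.$$
Let $\bar G'$ be an independent copy of $\bar G$, and let $\Sigma$ be their covariance matrix. Since $n\varepsilon^3\log^3n\to0$,
$$\mathbb E_0\ell_n^2\le(1+o(1))\,\mathbb E\exp\Big(\sum_i\bar G_i\bar G_i'\Big)=(1+o(1))\det(I-\Sigma^2)^{-1/2}.$$

The matrix $\Sigma/n$ is the compression of convolution by $C_n$ to the step functions on the sampling grid. Hence $\|\Sigma\|_{op}\le n\int|C_n|=O(n\varepsilon^3)\to0$. Using $n^2\varepsilon^5=1$ and (2.4),
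$$\operatorname{tr}\Sigma^2\le n^2\|C_n\|^2=\rho'^4\theta\,\|w\|^2/\|K_*\|^4=2u^2.$$
Thus $\limsup_n\mathbb E_0\ell_n^2\le e^{u^2}$.

For $p>0$, let $F_p(x)=e^{ux-u^2/2}\wedge p$, and let $Z$ be standard normal. The function $F_p$ is bounded, Lipschitz and nondecreasing. Expand the square and use Theorem 2.1a), (A.3) and (A.10):
$$\limsup_n\mathbb E_0\big(\ell_n-F_p(U_n/\varsigma_n)\big)^2\le e^{u^2}-2\,\mathbb EF_p(Z+u)+\mathbb EF_p(Z)^2.$$
The right side tends to zero as $p\to\infty$.

For any test, $\mathcal T_n'F_p(x)\le(F_p(x)-F_p(z_\alpha))^++F_p(z_\alpha)\mathcal T_n'$. Consequently,
$$\limsup_n\mathbb E_0\big[\mathcal T_n'F_p(U_n/\varsigma_n)\big]\le\mathbb E\big[F_p(Z)\mathbf 1_{\{Z>z_\alpha\}}\big]\le1-\Phi(z_\alpha-u).$$
Letting $p\to\infty$ gives $\liminf_n\mathbb Q_n(\mathcal T_n'=0)\ge\Phi(z_\alpha-u)$. The same holds under $\mathbb P_n$, since $\mathbb P_n(E_n)\to1$. Use the first part of (A.10), and let $\rho'\downarrow\rho$ and $L'\uparrow L$. ∎

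## Appendix B Other Technical Proofs

### B.1 Proof of Lemma A.1

Let $X'=X-J$. Define $\hat c_j'$ and $Y_j'$ from $X'$, without truncation.

*Step 1: removing the jumps.* Let
$$O_i=\big|\Delta_iX\Delta_iX^*\mathbf 1_{\{|\Delta_iX|\le v_n\}}-\Delta_iX'\Delta_iX'^*\big|.$$
Considering whether $|\Delta_iX'|$ and $|\Delta_iJ|$ exceed $v_n/2$ gives
$$O_i\le Cv_n(|\Delta_iJ|\wedge v_n)+5|\Delta_iX'|^2\mathbf 1_{\{|\Delta_iX'|>v_n/2\}}.$$
The conditional moments of the last term decay faster than any power of $n$. By subadditivity, $\mathbb E(|\Delta_iJ|^r\wedge1\mid\mathcal F_{(i-1)/n})\le A/n$. Therefore
$$\mathbb E(O_i^q\mid\mathcal F_{(i-1)/n})\le C_qv_n^{2q-r}/n,\qquad q\ge1.$$

The function $\varphi-\mathfrak h/(2k)$ is Lipschitz uniformly in $n$, and $hv_n^{-r}\le1$. The case $q=1$ and Rosenthal's inequality for nonnegative adapted sums give
$$\mathbb E_j|Y_j-Y_j'|\le Cv_n^{2-r}=o(n^{-1/2}),\qquad\|Y_j-Y_j'\|_{q,j}\le C_qv_n^2/h\le C_qn^{-0.35}.\tag{B.1}$$

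*Step 2: expansion.* Let $\bar c_j=h^{-1}\int_{I_j}c_tdt$, $e_j=\hat c_j'-\bar c_j$, and $\tilde e_j=\bar c_j-x_j$. With $\underline t=\lfloor nt\rfloor/n$ and $\Xi_t=X'_t-X'_{\underline t}$, Itô's formula gives
$$e_j=\frac1h\int_{I_j}\big(\Xi_t\,dX_t'^*+dX_t'\,\Xi_t^*\big),\qquad\tilde e_j=\frac1h\int_{I_j}(s_j-t)\,dc_t.$$
The square root is Lipschitz on $\mathcal K$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities thus give
$$\Big\|\sup_{t\in I_j}|c_t-x_j|\Big\|_{q,j}\le C_q\sqrt h,\qquad\|e_j^0\|_{q,j}\le C_qk^{-1/2},\qquad\|e_j-e_j^0\|_{q,j}\le C_qn^{-1/2}.$$

Let $H_j$ be the Hessian of $\varphi$ at $x_j$. Since $k^{-3/2}+(nk)^{-1/2}=O(h)$, Taylor's formula yields
$$Y_j'-\bar\beta_j=\nabla\varphi(x_j)\cdot e_j+H_j[\tilde e_j,e_j^0]+\Big(\tfrac12H_j[e_j^0,e_j^0]-\frac{\mathfrak h(x_j)}{2k}\Big)+O(h),\tag{B.2}$$
with the remainder measured in $\|\cdot\|_{q,j}$. Together with (B.1), this gives $\|Y_j-\bar\beta_j-k^{-1/2}\xi_j^0\|_{q,j}\le C_qn^{-0.35}$. Both moment bounds of the lemma follow.

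*Step 3: conditional means.* The bracket in (B.2) has conditional mean zero.

Only the drift of $X'$ contributes to $\mathbb E_je_j$. Write $\mu_t=\mu_{\underline t}+(\mu_t-\mu_{\underline t})$ and use $|\mathbb E(\Xi_t\mid\mathcal F_{\underline t})|\le A/n$. Conditional Cauchy–Schwarz gives $\mathbb E|\mathbb E_je_j|^2\le Cn^{-1-\eta}$.

The part $h^{-1}\int_{I_j}(s_j-t)\tilde\sigma_{s_{j-1}}dB_t$ of $\tilde e_j$ is odd in the increments of $B$, while $e_j^0$ is even. So this part does not contribute to $\mathbb E_jH_j[\tilde e_j,e_j^0]$. Applying Cauchy–Schwarz to the rest,
$$\mathbb E\big(\mathbb E_jH_j[\tilde e_j,e_j^0]\big)^2\le\frac Cn\Big(h^\eta+\mathbb E\int_{I_j}|\tilde\mu_t|^2dt\Big).$$
Multiply these bounds by $h$ and sum over $j$. With (B.1) and $h^2=o(1/n)$, we obtain $h\sum_j\mathbb ER_j^2=o(1/n)$. ∎

### B.2 Proof of Proposition 2.1

Write $\lambda=\lambda_*$. The function $f$ is positive and satisfies
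$$1/f-f=\omega^2-\lambda,\qquad\omega^2f(\omega)=1+O(\omega^{-2})\quad(|\omega|\to\infty).\tag{B.3}$$

*Step 1: three integrals.* Put $\tau=2m-1$, $\varrho=(\lambda^2+4)^{1/4}$, and $q(x)=\sqrt{x^4-2\tau x^2+1}$. Then
$$\lambda=\tau\varrho^2,\qquad f(\varrho x)=\tfrac12\varrho^2\big(q(x)-x^2+\tau\big).$$
The substitution $x=\tan(t/2)$ gives $\int_0^\infty q^{-1}dx=\mathbf K(m)$ and $\int_0^\infty q\,(1+x^2)^{-2}dx=\mathbf E(m)$. Integrating the identities
$$\Big(\frac{xq}{1+x^2}\Big)'=\frac{2q}{(1+x^2)^2}+\frac{x^2-1}q,\qquad(xq)'=3q+\frac{2(\tau x^2-1)}q,$$
we obtain in turn
$$\int_0^\infty\Big(\frac{x^2}q-1\Big)dx=\mathbf K(m)-2\mathbf E(m)=0,\qquad\int_0^\infty(q-x^2+\tau)\,dx=\tfrac23\mathbf K(m).$$
We also have $f'/f=-2\omega/(\varrho^2q(\omega/\varrho))$. An integration by parts in the first integral below therefore gives
$$\int_0^\infty\log(\omega^2f)\,d\omega=2\varrho\int_0^\infty\Big(\frac{x^2}q-1\Big)dx=0,\qquad\int_0^\infty f\,d\omega=\frac{\varrho^3\mathbf K(m)}3.\tag{B.4}$$

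Differentiating (B.3) shows that
$$(\omega^3f-\omega)'=\omega\big(\lambda f-\tfrac12\log(\omega^2f)-\tfrac54f^2\big)'.$$
Integrate by parts over $(0,\infty)$. All boundary terms vanish, so (B.4) yields
$$\int_0^\infty f^2d\omega=\tfrac45\lambda\int_0^\infty f\,d\omega.\tag{B.5}$$

*Step 2: factorization.* The function $p(\omega)=\log((1+\omega^2)f(\omega))$ is even, real-analytic on $\mathbb R\cup\{\infty\}$, and zero at $\infty$. Map the right half-plane onto the unit disc and expand $p$ in a Fourier series on the circle. This produces a function $P$ with $2\operatorname{Re}P(i\omega)=p(\omega)$. It is holomorphic near the closed right half-plane, including $\infty$, is real on the positive axis, and has $P(\infty)=0$.

By Poisson's formula and (B.4),
$$\lim_{s\to+\infty}sP(s)=\frac1{2\pi}\int_{\mathbb R}p\,d\omega=\frac1{2\pi}\int_{\mathbb R}\log(1+\omega^{-2})\,d\omega=1.$$
Hence both
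$$\Psi(s)=\frac{e^{P(s)}}{1+s}\qquad\text{and}\qquad\Gamma(s)=\frac1{\Psi(s)}-s$$
vanish at $\infty$ and are holomorphic outside a compact subset of $\{\operatorname{Re}s<0\}$.

Take a contour around that set within the open left half-plane. For $t\ge0$, define
$$K_*(t)=\frac1{2\pi i}\oint e^{st}\Psi(s)\,ds,\qquad\gamma(t)=\frac1{2\pi i}\oint e^{st}\Gamma(s)\,ds,$$
and let both vanish for $t<0$. On $[0,\infty)$ they are real and smooth, and they decay exponentially with all derivatives. This gives Assumption 3a.

Their Laplace transforms are $\Psi$ and $\Gamma$. Thus $|\hat K_*|^2=f$ and $K_*(0)=\lim_{s\to\infty}s\Psi(s)=1$. Moreover, $|i\omega+\hat\gamma|^2=1/f=\omega^2-\lambda+f$, which is (2.2).

*Step 3: the constants.* By Parseval's identity, (B.4) and (B.5),
$$\|K_*\|^2=\frac{\varrho^3\mathbf K(m)}{3\pi},\qquad\|w\|^2=\tfrac45\lambda\|K_*\|^2.$$
The Laplace transform of $-K_*'$ is $\Theta=1-s\Psi=\Gamma\Psi$. On the imaginary axis, (B.3) gives $|1-\Theta|^2=\omega^2f=1+\lambda f-f^2$, that is,
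$$|\Theta|^2=\lambda f-f^2+2\operatorname{Re}\Theta.$$
The function $\Theta$ is holomorphic on the closed right half-plane and is $O(|s|^{-2})$ at infinity, so $\int\Theta(i\omega)d\omega=0$. Therefore $\|K_*'\|^2=\lambda\|K_*\|^2-\|w\|^2$, which proves (2.4). Finally,
$$\mathcal J(K_*)=\frac{4(\lambda/5)^{3/2}}{\|K_*\|^2}=\frac{12\pi}{\mathbf K(m)}\Big(\frac\tau5\Big)^{3/2}.\qquad∎$$
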